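# An entropy barrier for branch and bound on time-partitioned nonlinear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the reduced-space branch and bound (BB) algorithm of Cao and Zavala when its scenarios are the $S$ blocks of a time horizon. The dynamics are time-invariant and Lipschitz, and they map a box of states into itself. Let $h$ be the supremum of their topological entropy over the parameters. We prove that $h$ is the exact worst-case exponential growth rate of the smallest BB tree, in the limit of small tolerances. For fixed positive tolerances on feasibility and on the gap per block, a suitable branching rule needs at most $e^{(h+o(1))S}$ nodes. Conversely, for every such system there are costs that force $e^{(h-\eta)S}$ nodes, for any $\eta>0$ and small enough tolerances. This lower bound allows arbitrary branching, perfect feasibility-based tightening, optimal polynomial multipliers of fixed degree, and adaptive merging of boundedly many consecutive blocks. For the original zero-multiplier bound, we also show that least squares with Gaussian noise on an ergodic trajectory needs exponentially many nodes at small tolerances whenever the model overfits. Overfitting occurs at large noise whenever $h>0$, and at every noise level for the fully chaotic logistic map.

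**Keywords** Global optimization · Decomposition · Lower bounds · Topological entropy

## 1 Introduction

We study how the cost of scenario decomposition grows with the horizon of a dynamic estimation problem. The question comes from an experiment of Cao and Zavala [3]. Their BB algorithm for two-stage programs branches only on first-stage variables, and it bounds a node by minimizing each scenario separately. In [3, Sect. 5.2] they fit a microbial growth model by treating 47 time blocks as scenarios, so that the states linking the blocks become first-stage variables. The search takes place in 48 dimensions, yet it ends after 3 to 291 nodes. Their convergence theory gives no node counts. We ask for which dynamics such trees can remain small, and how much better branching or stronger bounds can help.

One line of work estimates tree sizes from the convergence order of the bounds [13,21]. The analysis in [18] applies this approach to [3] and to related Lagrangian schemes, whose convergence orders can be low enough to cause clustering. These results concern small boxes in a problem of fixed dimension. Here the dimension grows with the horizon. The work in [9] gives conditions and numerical evidence for multiple shooting to outperform single shooting in global optimization.

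A second line of work proves exponential lower bounds for integer programs [7]. The closest result is that of Dey and Shah [8]. They construct lot-sizing instances with exponentially many optimal solutions, no two of which can share a leaf. Our worst-case instances also rely on many ties. However, we must create the ties for arbitrary given dynamics, and we need the exact exponent.

A third line of work relates entropy to estimation and computation. Entropy governs the data rates needed for state estimation [16]. Everett [11] shows that exponential hardness of certain decision problems for a dynamical system implies positive entropy. McGoff and Nobel [17] show that zero-entropy models separate signal from noise, whereas positive-entropy models have positive Gaussian mean width and can overfit. These results do not give lower bounds on BB trees.

In this paper we prove that, for time-invariant Lipschitz dynamics on an invariant box, the worst-case exponential growth rate of the smallest tree tends to the topological entropy as the tolerances tend to zero (Theorem 1). The bound of [3] attains this rate under a suitable branching rule and a positive feasibility tolerance. Lagrange multipliers [4] cannot reduce the rate. Neither can polynomial multipliers of fixed degree or merged runs of blocks of bounded length (see [23] and [19] for nonlinear multipliers and scenario groups). For the bound of [3], we then show that exponential growth also occurs on ordinary noisy data whenever least squares overfits (Theorem 2). To our knowledge, neither connection has been established before.

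Section 2 defines the problem, the bounds and the tree size. Section 3 determines the growth rate, and Sect. 4 treats noisy data. Section 5 applies the results to growth models and shows that the feasibility tolerance is needed. Section 6 lists open questions.

## 2 Nomenclature and setting

Let $\Theta\subset\mathbb R^p$ be a compact box of parameters, possibly a single point, and let $Z=[0,1]^d$ be the set of states. A block that starts in state $v$ ends in state $F_\theta(v)=F(\theta,v)$, and block $s$ costs $f_s(\theta,v)$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Lipschitz constants refer to $\|\cdot\|$ unless stated otherwise.

**Assumption 1** The map $F:\Theta\times Z\to Z$ is Lipschitz with constant $L\ge1$.

**Assumption 2** The costs $f_s$ have Lipschitz constants $\Lambda_s$, and there is $\Lambda>0$ with $\sum_{s\le S}\Lambda_s\le\Lambda S$ for all $S$.

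The first-stage vector is $x=(\theta,v_1,\dots,v_{S+1})\in X_0:=\Theta\times Z^{S+1}$. We include the two end states to keep the notation uniform. The problem is

$$
z=\min_{x\in X_0}\sum_{s=1}^S Q_s(x),\qquad
Q_s(x)=\begin{cases}f_s(\theta,v_s)&\text{if }v_{s+1}=F_\theta(v_s),\\ +\infty&\text{otherwise.}\end{cases}
\tag{2.1}
$$

We call feasible points *trajectories* and denote their set by $K$. For every $x\in X_0$ we put $f(x)=\sum_{s\le S}f_s(\theta,v_s)$.

### 2.1 Lower bounding problems

The bound of [3] on a box $X\subseteq X_0$ is

$$
\beta(X)=\sum_{s=1}^S\min_{x\in X}Q_s(x). \tag{2.2}
$$

We also consider a much stronger bound. Fix integers $q\ge0$ and $b\ge1$. Choose cut indices $1=s_1<\dots<s_{k+1}=S+1$ with $s_{j+1}-s_j\le b$. Choose multipliers $\pi_j(\theta,v)$ that are polynomials of degree at most $q$ in $v$, with arbitrary dependence on $\theta$ and with $\pi_1=\pi_{k+1}=0$. The objective of group $j$ is

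$$
G_j(x)=\sum_{s=s_j}^{s_{j+1}-1}f_s(\theta,v_s)+\pi_{j+1}(\theta,v_{s_{j+1}})-\pi_j(\theta,v_{s_j}).
$$

Thus $\sum_jG_j=f$. For any set $A\subseteq K$, define

$$
\beta^{q,b}(A)=\sup\ \sum_{j=1}^k\inf_{x\in A}G_j(x), \tag{2.3}
$$

where the supremum is over cuts and multipliers. The empty set has bound $+\infty$. Taking single blocks and zero multipliers shows that $\beta(X)\le\beta^{q,b}(X\cap K)$.

The subproblems in (2.3) range over complete trajectories only. The bound therefore already includes any tightening step that removes no trajectory.

With $q=1$, it dominates the Lagrangian dual in which each block copies the variables that it uses. It also dominates closed convex relaxations built block by block, because these have no duality gap on a compact box. This covers the scenario-wise linear relaxations and objective cuts of [3, Sect. 4].

### 2.2 Upper bounds and tree size

The set $K$ has empty interior, so the Lipschitz assumption used for upper bounds in [3] fails. As is usual with nonlinear equations, we accept incumbents up to a tolerance. A point $x\in X_0$ is *$\delta$-feasible* if $\|v_{s+1}-F_\theta(v_s)\|\le\delta$ for all $s\le S$. Let $z_\delta$ be the minimum of $f$ over such points, so that $z_0=z$.

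A *tree* starts from $X_0$ and repeatedly splits a box into two closed boxes along one coordinate.

**Definition 1** For $\epsilon,\delta\ge0$, let $N_S(\epsilon,\delta)$ be the least number of leaves in a tree whose leaves all satisfy $\beta(X)\ge z_\delta-\epsilon S$. Let $N^{q,b}_S(\epsilon,\delta)$ be the least number of sets $A\subseteq K$, of any shape, that cover $K$ and satisfy $\beta^{q,b}(A)\ge z_\delta-\epsilon S$.

A run that uses (2.2) and stops with a $\delta$-feasible incumbent and gap at most $\epsilon S$ has at least $N_S(\epsilon,\delta)$ leaves. Regions discarded by an objective cutoff count as leaves. When the cost grows linearly in $S$, the tolerance $\epsilon S$ is a fixed relative gap. We have $N_S^{q,b}\le N_S$, and both quantities are nonincreasing in $\epsilon$ and $\delta$.

### 2.3 Entropy

Let
$$O_m(\theta)=\{(v,F_\theta(v),\dots,F_\theta^{m-1}(v)):v\in Z\}.$$
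Let $n_\theta(m,\rho)$ be the largest size of a subset of $O_m(\theta)$ whose points are more than $\rho$ apart in $\|\cdot\|$. The topological entropy of $F_\theta$ is

$$
h(F_\theta)=\sup_{\rho>0}\limsup_{m\to\infty}\frac{\log n_\theta(m,\rho)}{m}
=\sup_{\rho>0}\liminf_{m\to\infty}\frac{\log n_\theta(m,\rho)}{m}. \tag{2.4}
$$

See [20, Chap. 7] for the second equality. We set $h=\sup_{\theta\in\Theta}h(F_\theta)$. Assumption 1 gives $h\le d\log L$.

## 3 Growth rate of the branch and bound tree

We first construct a small tree. Fix $\epsilon,\delta>0$ and put $r=\min\{\epsilon/\Lambda,\delta/(1+L)\}$. Call a box *fine* if all its edges have length at most $r$.

The construction is guided by the fact that pseudo-orbits have the same entropy as orbits [1]. To obtain a tree of boxes, we use grid shifting in the spirit of [12].

**Lemma 1** *For each $\theta_0\in\Theta$ and $\eta>0$, there are an integer $m$, a neighborhood $U$ of $\theta_0$ in $\Theta$, and a finite tree with root $Z^m$, whose leaves are labeled live or dead, such that:*

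1. *There are at most $e^{(h+\eta)m}$ live leaves, and all of them are fine.*
2. *For each dead leaf $Y_1\times\dots\times Y_m$ there is an $s<m$ with $F(U\times Y_s)\cap Y_{s+1}=\emptyset$.*

*Proof* Choose $\rho>0$ with $d\log(1+2\rho/r)\le\eta/2$. By (2.4), there is an $m\ge2$ such that $O_m(\theta_0)$ is covered by at most $e^{(h+\eta/2)m}$ cubes of edge $2\rho$.

Take a grid of spacing $r$ in $\mathbb R^{dm}$, shifted uniformly and independently in each coordinate. A cube of edge $2\rho$ meets $(1+2\rho/r)^{dm}\le e^{\eta m/2}$ closed cells on average. Hence, for some shift, at most $e^{(h+\eta)m}$ cells meet $O_m(\theta_0)$. Split $Z^m$ along this grid and label those cells live.

On the union of the other cells, the continuous function
$$\max_{s<m}\|v_{s+1}-F_{\theta_0}(v_s)\|$$
has a positive minimum. Subdivide these cells, and choose $U$, so that each residual $\|v_{s+1}-F_\theta(v_s)\|$ varies by less than this minimum on $U\times Y$, for every resulting box $Y$. One fixed residual is then positive throughout $U\times Y$. Label these boxes dead. □

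We call this tree a *template*. Repeating it along the horizon gives the following rule, which depends on the costs only through $\Lambda$.

> **Branching rule**
>
> 1. Split $\Theta$ into finitely many fine boxes, each contained in a neighborhood from Lemma 1. This is possible by compactness.
> 2. In each parameter box, apply its template to $(v_1,\dots,v_m)$.
> 3. At every live leaf, apply the same template to the next $m$ states. Continue while at least $m$ states remain.
> 4. At every live leaf, split the remaining states along a grid of spacing $r$.

**Lemma 2** *For all $\epsilon,\delta,\eta>0$ there is a constant $C=C(F,\Lambda,\epsilon,\delta,\eta)$ with $N_S(\epsilon,\delta)\le Ce^{(h+\eta)S}$.*

*Proof* Within one parameter box, at most $e^{(h+\eta)mj}$ leaves are live after $j$ rounds. Each produces a bounded number of leaves in the next round or in Step 4. Summing over $j\le(S+1)/m$ gives the stated size.

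Dead leaves have $\beta=+\infty$, and all other leaves are fine. Let $X$ be a leaf with the least bound. This bound is finite because $K\ne\emptyset$. Take any $\hat x\in X$. For each $s$, the point $\hat x$ is within distance $r$ of a minimizer of $Q_s$ on $X$. Therefore $\hat x$ is $(1+L)r$-feasible and $f(\hat x)\le\beta(X)+r\Lambda S$. Every leaf thus has bound at least $f(\hat x)-\epsilon S\ge z_\delta-\epsilon S$. □

The proof also supplies the incumbent: any point of the best leaf will do.

We now turn to the lower bound. The definition of entropy provides trajectories that differ pairwise at some time. To defeat multipliers, we need several trajectories that all differ from one another at the same times, and at many such times.

**Lemma 3** *Let $0<\eta<h$ and $J\ge2$. There are $\theta\in\Theta$ and $\gamma,\kappa>0$ such that, for all large $S$, some set $W$ of trajectories with parameter $\theta$ has the following properties:*

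1. *$e^{(h-\eta)S}\le|W|\le e^{hS}$.*
2. *Every $A\subseteq W$ with $|A|\ge e^{\eta S}$ contains trajectories $x^1,\dots,x^J$ for which $\min_{i\ne i'}\|v_s^i-v_s^{i'}\|\ge\kappa$ holds at $\gamma S$ or more indices $s\le S$.*

*Proof* By (2.4), there are $\theta$ and $\rho>0$ such that, for large $S$, we can choose $\lceil e^{(h-\eta)S}\rceil$ trajectories with parameter $\theta$, any two of which differ by more than $\rho$ at some index $s\le S$. Let $W$ be this set.

Choose $m$ with $\log(2\cdot3^dJ)\le\eta m/4$. Partition $Z$ into $M\ge2$ equal cubes of edge $\kappa\le\rho L^{-m}$. Record the cube containing $v_s$ at the indices $s=1,m+1,2m+1,\dots$ up to $S$. For $S\ge m$ there are at most $2S/m$ such indices. Two trajectories with the same record stay within $\rho$ of each other up to index $S$, so the record determines the member of $W$.

Draw a member of $A$ uniformly, and let $Y_j$ be its $j$th recorded cube. Let $P_j$ be the probability that $Y_j$ is not among its $3^dJ$ most likely values. Subadditivity of Shannon entropy $\mathsf H$ gives

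$$
\eta S\le\sum_j\mathsf H(Y_j)\le\sum_j\big(\log2+\log(3^dJ)+P_j\log M\big)\le\frac{\eta S}{2}+\log M\sum_jP_j .
$$

Hence $\sum_jP_j\ge\eta S/(2\log M)$.

Now draw $J$ members independently. At the $j$th recorded index, at most $3^dJ$ cubes equal or touch the cube of an earlier draw. Each new draw avoids them with conditional probability at least $P_j$. All $J$ states are therefore $\kappa$ apart with probability at least $P_j^J$.

There are at most $S$ recorded indices, so Jensen's inequality gives $\sum_jP_j^J\ge\gamma S$ with $\gamma=(\eta/(2\log M))^J$. Some draw attains at least this expected number of separated indices. □

We choose the costs at random. Put $J=2\binom{d+q}{d}$. Let $u_1,u_2,\dots$ be polynomials on $\mathbb R^d$ of degree at most $J-1$, with all coefficients independent and uniform on $[-1,1]$. Define

$$
f_s(\theta,v)=u_s(v)-u_{s+1}(F_\theta(v)). \tag{3.1}
$$

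A constant $B=B(d,q)$ bounds the absolute value and the Lipschitz constant of every $u_s$ on $Z$, so Assumption 2 holds. The costs telescope, which gives

$$
f(x)\le2B\quad(x\in K),\qquad z_\delta\ge-2B-B\delta S. \tag{3.2}
$$

**Lemma 4** *Let $0<\eta<h$. There is an $\epsilon_0>0$ such that, almost surely, the costs (3.1) satisfy $N_S^{q,b}(\epsilon_0,\epsilon_0)\ge e^{(h-2\eta)S}$ for all large $S$.*

*Proof* Take $\theta,\gamma,\kappa,W$ from Lemma 3. These do not depend on the random coefficients. Put $\tau=2(1+B)\epsilon_0$. We bound the probability that some $A\subseteq K$ satisfies

$$
\beta^{q,b}(A)\ge z_{\epsilon_0}-\epsilon_0S\quad\text{and}\quad|A\cap W|\ge e^{\eta S}. \tag{3.3}
$$

*Step 1: many group objectives are almost constant.* Suppose that (3.3) holds. Choose cuts and multipliers that attain (2.3) to within $1$. By (3.2), for large $S$ every $x\in A$ satisfies

$$
\sum_j\Big(G_j(x)-\inf_AG_j\Big)\le4B+1+(1+B)\epsilon_0S\le\tau S .
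$$

All terms in this sum are nonnegative. Take $x^1,\dots,x^J\in A\cap W$ from Lemma 3, and let
$$o_j=\max_iG_j(x^i)-\min_iG_j(x^i).$$
Then $\sum_jo_j\le J\tau S$.

At least $\gamma S/b$ groups contain an index at which the $J$ states are pairwise $\kappa$ apart. By Assumption 1, the states at the start of such a group are pairwise $\kappa L^{-b}$ apart. Call a group with this last property *separated*. At least $\gamma S/(2b)$ separated groups satisfy
$$o_j\le\tau':=2bJ\tau/\gamma.$$

*Step 2: each such group is unlikely.* Fix a tuple in $W^J$, a choice of cuts, and a separated group with cuts $s<s'$. Consider the vectors
$$\big(\pi(v_s^i)-\pi'(v_{s'}^i)\big)_{i=1}^J,$$
where $\pi,\pi'$ range over polynomials of degree at most $q$. They form a subspace of $\mathbb R^J$ that contains the constant vectors. Its dimension is at most $2\binom{d+q}{d}-1=J-1$. Fix a Euclidean unit vector $a$ orthogonal to it.

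The trajectories share the parameter $\theta$. Hence, for any multipliers, $o_j\le\tau'$ implies

$$
\Big|\sum_ia_iu_s(v_s^i)-\sum_ia_iu_{s'}(v_{s'}^i)\Big|\le\sqrt J\,\tau'. \tag{3.4}
$$

Polynomials of degree at most $J-1$ interpolate arbitrary values at $J$ distinct points. So the functional $u\mapsto\sum_ia_iu(v_s^i)$ is nonzero on some monomial of degree at most $J-1$. The unit vectors and the $\kappa L^{-b}$-separated tuples in $Z^J$ form compact sets. Hence some such monomial has a value of magnitude at least $c_0>0$, where $c_0$ depends only on $d$, $J$ and $\kappa L^{-b}$.

Condition on everything except the coefficient of this monomial in $u_s$. The event (3.4) then has probability at most $\sqrt J\tau'/c_0$. The events for later groups do not involve $u_s$. By exposing the polynomials in decreasing order of $s$, we see that (3.4) holds for $k$ specified separated groups with probability at most $(\sqrt J\tau'/c_0)^k$.

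*Step 3: union bound.* There are at most $e^{hJS}$ tuples, $2^S$ choices of cuts, and $2^S$ sets of groups. Provided that $\sqrt J\tau'\le c_0$, the probability that some $A$ satisfies (3.3) is at most

$$
\big(4e^{hJ}\big)^S\big(\sqrt J\tau'/c_0\big)^{\gamma S/(2b)} .
$$

This is at most $e^{-S}$ if $\epsilon_0$ is small enough. By the Borel–Cantelli lemma, almost surely no set satisfies (3.3) for large $S$. An admissible cover then needs at least $|W|e^{-\eta S}$ sets. □

Applying Lemmas 2 and 4 along a sequence $\eta\downarrow0$ gives the main result. Part 2 is trivial when $h=0$.

**Theorem 1** *Let $F$ satisfy Assumption 1.*

1. *For all costs satisfying Assumption 2 and all $\epsilon,\delta>0$,*
$$\limsup_{S\to\infty}\frac1S\log N_S(\epsilon,\delta)\le h.$$
2. *For all fixed $q\ge0$ and $b\ge1$, almost every sequence of costs (3.1) satisfies*
$$
\lim_{\epsilon\downarrow0}\liminf_{S\to\infty}\frac1S\log N^{q,b}_S(\epsilon,\epsilon)
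=\lim_{\epsilon\downarrow0}\limsup_{S\to\infty}\frac1S\log N_S(\epsilon,\epsilon)=h .
$$

**Remark 1** The lower bound does not need exact telescoping. Changing every $f_s$ by at most $\epsilon_0/4$ changes both $z_\delta$ and $\beta^{q,b}$ by at most $\epsilon_0S/4$. Lemma 4 therefore holds for all such perturbed costs at gap tolerance $\epsilon_0/2$.

**Remark 2** The barrier concerns BB trees, not the problem itself. For each fine parameter box, dynamic programming over a fixed grid of states finds the grid box with the least bound (2.2) in $O(S)$ operations and subproblem solves. As in lot-sizing [8], a tree pays for keeping apart histories that reach the same state.

## 4 Least squares with noisy data

The costs (3.1) are constructed to be hard. We now show that the bound (2.2) also requires exponential trees under the standard statistical model.

Fix $\theta^*\in\Theta$, draw $v_1^*$ from an ergodic invariant measure of $F_{\theta^*}$, and let $v^*_{s+1}=F_{\theta^*}(v_s^*)$. The data and costs are

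$$
y_s=v_s^*+\sigma g_s,\qquad f_s(\theta,v)=f_s(v)=|v-y_s|^2. \tag{4.1}
$$

Here $\sigma>0$, and the $g_s$ are independent standard Gaussian vectors, independent of $v^*_1$. Assumption 2 holds almost surely, with a random $\Lambda$.

We use three standard facts about a standard Gaussian vector $g$ [2]:

- **(G1)** A function of $g$ with Euclidean Lipschitz constant $R$ has variance at most $R^2$.
- **(G2)** If $|a_i|\le R$ for $i\le n$, then $\mathbb E\max_i\langle g,a_i\rangle\le R\sqrt{2\log n}$.
- **(G3)** If $|a_i-a_j|\ge R$ for all $i\ne j\le n$, then $\mathbb E\max_i\langle g,a_i\rangle\ge cR\sqrt{\log n}$ for an absolute constant $c>0$ (Sudakov's inequality).

**Lemma 5** *For each $\delta\ge0$, the ratio $z_\delta/S$ converges almost surely and in mean to a constant $\zeta_\delta\le d\sigma^2$. Moreover, $\zeta_\delta\uparrow\zeta_0$ as $\delta\downarrow0$.*

*Proof* The data are stationary and ergodic, because the product of an ergodic process and an independent i.i.d. process is ergodic. Restricting a $\delta$-feasible point to part of the horizon preserves $\delta$-feasibility. Hence $z_\delta$ is superadditive over consecutive horizons. Also $0\le z_\delta\le\sigma^2\sum_{s\le S}|g_s|^2$.

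Kingman's theorem [14] then gives convergence, almost surely and in mean, to $\zeta_\delta=\sup_S\mathbb Ez_\delta/S$. For fixed $S$, compactness gives $z_\delta\uparrow z$ as $\delta\downarrow0$. The last claim follows by monotone convergence and by exchanging the suprema over $S$ and $\delta$. □

**Definition 2** The model **overfits** if $\zeta_0<d\sigma^2$, that is, if the best trajectory has a smaller limiting cost per block than the true one.

The idea is to add a little independent noise, a device used to find many near-maximizers of Gaussian fields [5,10]. An overfitting model gains from the new noise. We show that it gains little within a single leaf, so the gain must come from a choice among many leaves.

Write $v=(v_1,\dots,v_S)$ for the states of $x\in K$, and let $g=(g_1,\dots,g_S)$. Define

$$
H_g(x)=\langle g,v-v^*\rangle-\frac{|v-v^*|^2}{2\sigma},\qquad\varphi(g)=\max_{x\in K}H_g(x).
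$$

Expanding the squares in (4.1) gives

$$
z=\sigma^2|g|^2-2\sigma\varphi(g),\qquad H_g(x)=\varphi(g)-\frac{f(x)-z}{2\sigma}. \tag{4.2}
$$

Thus $\varphi(g)/S$ converges, almost surely and in mean, to
$$w:=\frac{d\sigma^2-\zeta_0}{2\sigma},$$
and overfitting means that $w>0$. For $0<t\le1$, put $\psi(g)=\mathbb E'\varphi(g+tg')$, where $\mathbb E'$ averages over an independent copy $g'$ of $g$.

**Lemma 6** *If $w>0$, then for fixed $t$ we have $\psi(g)-\varphi(g)\ge wt^2S/3$ with probability tending to one.*

*Proof* The function $\varphi$ is convex with $\varphi(0)=0$, and $g+tg'$ has the law of $\sqrt{1+t^2}\,g$. Therefore
$$\mathbb E[\psi(g)\mid v^*]\ge\sqrt{1+t^2}\;\mathbb E[\varphi(g)\mid v^*].$$
Both $\varphi$ and $\psi$ have Euclidean Lipschitz constant $\sqrt{dS}$. By (G1), they differ from their conditional means by $o(S)$ in probability. The claim follows because $\varphi(g)/S\to w$ and $\sqrt{1+t^2}-1>t^2/3$. □

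Next we show that trajectories with different states usually have different block costs. Put $\ell=16(p+d)+4$. In Lemma 7 and Theorem 2, $C$ denotes constants that depend only on $F$, $\Theta$ and $\sigma$. For two trajectories $x,x'$ we write $\Delta_s=v_s-v_s'$.

**Definition 3** An index $s\ge\ell$ is **bad** if there are $x,x'\in K$ with $\|\theta-\theta'\|\le t^3$, $\|\Delta_s\|\ge t^2$, and
$$|f_j(v_j)-f_j(v'_j)|\le\sqrt t\,\|\Delta_s\|\qquad\text{for all } s-\ell<j\le s.$$
Indices $s<\ell$ are also bad. All other indices are **good**.

**Lemma 7** *For every small enough fixed $t$, at most $Ct^2S$ indices are bad, with probability tending to one.*

*Proof* Condition on $v^*$ and fix $s\ge\ell$. Below, $j$ ranges over the window $s-\ell<j\le s$. Except with probability $\ell dt^2$, we have $|g_j|\le1/t$ throughout the window. In that case each $f_j$ has Lipschitz constant at most $C/t$ on $Z$.

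Suppose also that $x,x'$ make $s$ bad. Assumption 1 gives $\|\Delta_s\|\le L^\ell\max\{t^3,\|\Delta_j\|\}$. For $t<L^{-\ell}$ it follows that
$$\|\Delta_j\|\ge L^{-\ell}\|\Delta_s\|\ge L^{-\ell}t^2 .$$

Round the parameters of $x,x'$, and their states at the start of the window, to a fixed $t^4$-net of $\Theta\times Z$. There are at most $Ct^{-8(p+d)}$ rounded pairs. Iterating $F$ from the rounded pair gives states $\tilde v_j,\tilde v_j'$ within $L^\ell t^4$ of the original ones. The costs therefore change by at most $Ct^3$. Put $R=\|\tilde v_s-\tilde v_s'\|$. For small $t$ we obtain

$$
R\ge t^2/2,\qquad\|\tilde v_j-\tilde v'_j\|\ge R/C,\qquad|f_j(\tilde v_j)-f_j(\tilde v'_j)|\le C\sqrt t\,R .
$$

Now fix a rounded pair that satisfies the first two conditions, which do not involve the noise. Its $\ell$ cost differences are independent Gaussian variables, with standard deviations $2\sigma|\tilde v_j-\tilde v_j'|\ge R/C$. The third condition therefore holds throughout the window with probability at most $Ct^{\ell/2}$. A union bound gives

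$$
\mathbb P(s\text{ is bad}\mid v^*)\le\ell dt^2+Ct^{\ell/2-8(p+d)}\le Ct^2 .
$$

Given $v^*$, the events for disjoint windows are independent. So the number of bad indices has conditional variance at most $2\ell S$, and Chebyshev's inequality completes the proof. □

**Theorem 2** *Let $F$ satisfy Assumption 1, and suppose that the model (4.1) overfits. There are $c,\epsilon_0>0$ such that, with probability tending to one as $S\to\infty$,*
$$N_S(\epsilon,\delta)\ge e^{cS}\qquad\text{for all }0\le\epsilon,\delta\le\epsilon_0 .$$

*Proof* Fix a small $t$, to be specified at the end. By Lemma 5, choose $0<\epsilon_0\le t^3$ with $\zeta_{\epsilon_0}>\zeta_0-t^3$. With probability tending to one, $z_{\epsilon_0}\ge z-t^3S$ and the conclusions of Lemmas 6 and 7 hold. Fix such data and an admissible tree with $N$ leaves. Every leaf $X$ has $\beta(X)\ge z-2t^3S$.

Cover $\Theta$ by $n_t$ closed boxes of diameter at most $t^3$, where $n_t$ does not depend on $S$. Group the trajectories by leaf and by parameter box. This covers $K$ by at most $n_tN$ nonempty compact sets $A$. In each of them choose a minimizer $x^A$ of $f$.

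Let $x\in A$, let $X$ be the corresponding leaf, and put $\Delta_s=v_s-v_s^A$. By (2.2), $\sum_s\min\{f_s(v_s),f_s(v_s^A)\}\ge\beta(X)$. Hence

$$
\sum_s|f_s(v_s)-f_s(v_s^A)|\le f(x)+f(x^A)-2\beta(X)\le2(f(x)-z)+4t^3S. \tag{4.3}
$$

At a good index $s$, Definition 3 gives
$$\sqrt t\,(\|\Delta_s\|-t^2)\le\sum_{s-\ell<j\le s}|f_j(v_j)-f_j(v_j^A)| .$$
Sum this over the good indices and use (4.3). With $\lambda=\sqrt t/(4\ell\sigma)$, we obtain

$$
\frac{f(x)-z}{2\sigma}\ge\lambda\sum_{s\text{ good}}\|\Delta_s\|-Ct^{5/2}S. \tag{4.4}
$$

We have $H_{g+tg'}(x)=H_g(x)+t\langle g',v-v^*\rangle$ and $\|\Delta_s\|\le1$. So (4.2) and (4.4) give, for every $g'$,

$$
\begin{aligned}
H_{g+tg'}(x)\le{}&\varphi(g)+t\langle g',v^A-v^*\rangle+Ct^{5/2}S\\
&+\sum_{s\text{ good}}\big(t\|g_s'\|_1-\lambda\big)_++t\sum_{s\text{ bad}}\|g'_s\|_1 .
\end{aligned}
$$

The two sums do not depend on $x$ or $A$. Since $(a-\lambda)_+\le a^4/\lambda^3$ for $a\ge0$, the first has mean at most $Ct^{5/2}S$. The second has mean at most $Ct^3S$ by Lemma 7.

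Maximize over $x$, average over $g'$, and apply (G2) and Lemma 6:

$$
\frac{wt^2S}{3}\le\psi(g)-\varphi(g)\le t\sqrt{2dS\log(n_tN)}+Ct^{5/2}S .
$$

The constant $C$ does not depend on $t$, so we may choose $t$ with $C\sqrt t\le w/6$. Then $\log(n_tN)\ge w^2t^2S/(72d)$, which proves the claim. □

The observation that positive entropy causes overfitting at large noise is due to McGoff and Nobel [17]. We include a short derivation for our setting.

**Corollary 1** *Let $F$ satisfy Assumption 1 and let the data follow (4.1).*

1. *If $h=0$, then almost surely $N_S(\epsilon,\delta)=e^{o(S)}$ for all $\epsilon,\delta>0$.*
2. *If $h>0$, there is a $\sigma_0=\sigma_0(F)$ such that the conclusion of Theorem 2 holds for every $\sigma>\sigma_0$, whatever the true parameter and ergodic measure.*

*Proof* Part 1 follows from Theorem 1. For Part 2, apply Lemma 3 with $J=2$ and $\eta=h/3$, and put $R=\kappa\sqrt{\gamma S}/3$. A Euclidean ball of radius $R$ contains fewer than $e^{hS/3}$ members of $W$. A maximal $R$-separated subset of $W$ therefore has at least $e^{hS/3}$ members.

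By (G3), $\mathbb E\max_{x\in K}\langle g,v\rangle\ge w_0S$ for large $S$, where $w_0>0$ depends only on $F$. Since $|v-v^*|^2\le dS$, we get $w\ge w_0-d/(2\sigma)$. Take $\sigma_0=d/(2w_0)$. □

## 5 Examples

### 5.1 Growth models with one or two species

Let $F_\theta$ advance an autonomous differential equation by one block. Assume that the right-hand side is Lipschitz in $(\theta,v)$, that $Z$ is forward invariant, and that $d\le2$.

Continuous flows on compact surfaces have zero entropy [22]. Extend the vector field to a compactly supported Lipschitz field on the plane, and add a fixed point at infinity. This gives a flow on the sphere, so $h=0$. By Theorem 1, subexponential trees exist at all positive tolerances, for all costs satisfying Assumption 2.

This includes the model $\dot v=\theta_1v^2+\theta_2v$ of [3, Sect. 5.2], provided that a compact interval of states is invariant for all admissible parameters.

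### 5.2 The logistic map

The discrete growth model $F_\theta(v)=\theta v(1-v)$ on $[0,1]$, with $\Theta\subseteq[1,4]$, behaves differently. Its entropy is zero up to the Feigenbaum parameter $\theta_\infty\approx3.5699$, positive beyond it, and equal to $\log2$ at $\theta=4$ [6]. Here plain least squares with constant data attains the worst-case rate.

**Proposition 1** *Let $\Theta=\{\theta\}$ and $f_s(v)=(v-\bar y)^2$ with $\bar y=(\theta-1)/(2\theta)$. Then*
$$\lim_{\epsilon\downarrow0}\liminf_{S\to\infty}\frac1S\log N_S(\epsilon,\epsilon)=h(F_\theta).$$

*Proof* By Theorem 1, only the lower bound needs proof, and we may assume $h>0$. We have the identity
$$(v-\bar y)^2=\bar y^2+\frac{v-F_\theta(v)}{\theta}.$$
Hence $f\le\bar y^2S+1$ on $K$, and $z_\epsilon\ge\bar y^2S-1-\epsilon S$. Each trajectory $x$ in an admissible leaf $X$ thus satisfies $f(x)-\beta(X)\le2+2\epsilon S$.

Apply Lemma 3 with $J=3$. Suppose that a leaf contains at least $e^{\eta S}$ members of $W$. Then three of them are pairwise $\kappa$ apart at $\gamma S$ or more indices. At each such index, two states lie on the same side of $\bar y$, so their costs differ by at least $\kappa^2$. Summing over the three trajectories gives
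$$\gamma\kappa^2S\le3(2+2\epsilon S).$$
This is false for small $\epsilon$ and large $S$. So there are at least $e^{(h-2\eta)S}$ leaves, and $\eta$ was arbitrary. □

For the fully chaotic map, arbitrarily small noise also forces exponential trees. The proof uses local modifications of an orbit, which also underlie Lalley's results on the impossibility of recovering a chaotic signal [15].

**Proposition 2** *Let $\theta^*=4\in\Theta$. The model (4.1) overfits for every $\sigma>0$ and every ergodic measure. Hence Theorem 2 applies.*

*Proof* The map $\Phi(\omega)=\sin^2(\pi\omega/2)$ is a $(\pi/2)$-Lipschitz bijection of $[0,1]$. It satisfies $F_4\circ\Phi=\Phi\circ T$ for the tent map $T(\omega)=1-|2\omega-1|$. Both inverse branches of $T$ halve distances. Put $\omega_s^*=\Phi^{-1}(v_s^*)$.

Divide the horizon into $\lfloor S/m\rfloor$ windows of length $m\ge3$, followed by a remainder. In each window, mark one of the last two indices at which $|\omega_s^*-\frac12|\ge\frac16$. Such an index exists, because $|\omega-\frac12|<\frac16$ implies $T(\omega)>\frac23$.

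For a set $I$ of windows, construct a trajectory $x^I$ backward from $\omega_{S+1}^*$. Use the same inverse branches as the true trajectory, except at the marked indices of the windows in $I$, where the other branch is used.

Let $D_i$ be the restriction of $v^{\{i\}}-v^*$ to window $i$. Its marked entry has magnitude $|\cos\pi\omega_s^*|\ge\frac12$. The entry $k$ steps earlier has magnitude at most $(\pi/2)2^{-k}$, and later entries vanish. Thus $\frac12\le|D_i|\le2$.

At the first index after window $i$, the tent coordinate of any $x^I$ is within $2^{-(m-2)}$ of the true one. Hence the restriction of $v^I-v^*$ to window $i$ is within $7\cdot2^{-m}$ of $\mathbf 1_{i\in I}D_i$ in Euclidean norm.

Choose $I=\{i:\langle g,D_i\rangle>|D_i|^2/(2\sigma)\}$. Then

$$
\mathbb E\varphi(g)\ge\mathbb EH_g(x^I)\ge\lfloor S/m\rfloor\big(c_\sigma-C_\sigma\sqrt m\,2^{-m}\big),
$$

where $C_\sigma$ depends only on $\sigma$ and, for a standard normal variable $\xi$,
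$$c_\sigma=\min_{1/2\le a\le2}\mathbb E\Big(a\xi-\frac{a^2}{2\sigma}\Big)_+>0 .$$
A large fixed $m$ gives $w>0$. □

### 5.3 Exact feasibility

The conceptual algorithm in [3] accepts only exactly feasible incumbents, which corresponds to $\delta=0$. All our lower bounds hold in that case. The upper bound does not.

**Proposition 3** *There is a scalar Lipschitz model with one parameter and $h=0$ such that, for each $S=3m$ with $m>16$, some least-squares data in $[-1,1]$ give $N_S(\frac1{12},0)\ge2^{m-3}$.*

*Proof* For convenience we use the state interval $[-1,1]$. Let $\Theta=[-\frac14,\frac14]$ and

$$
F_\theta(v)=\begin{cases}\max\{\theta,\,2v-1\}&v\ge\theta,\\ \max\{-1,\,2v-\theta\}&v\le\theta.\end{cases}
$$

This map is nondecreasing, so its orbits are monotone. For fixed $\rho$, the number of $\rho$-separated orbit segments therefore grows polynomially in their length, and $h=0$.

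Let the data equal $1$, $0$ and $-1$ on the first, second and last $m$ blocks, respectively. Both $[\theta,1]$ and $[-1,\theta]$ are invariant. Every trajectory thus misses either the first or the last $m$ data values by at least $\frac34$, which gives $z\ge9m/16$.

For each $\theta$, define a point $x^\theta$ with parameter $\theta$ and states

$$
v_s=\begin{cases}1-(1-\theta)2^{s-m-1}&s\le m+1,\\ \max\{-1,\ \theta-2^{s-2m}\}&s\ge m+2.\end{cases}
$$

It violates only the equation of block $m+1$, where $v_{m+1}=\theta$ and $v_{m+2}=\theta-2^{2-m}$. Its costs on the three parts of the horizon are at most $1$, $m/16+3$ and $0$.

Suppose that a box $X$ contains $x^\theta$ and $x^{\theta'}$ with $\theta'-\theta\ge2^{2-m}$. Its range for $v_{m+2}$ then contains $\theta$. Setting this coordinate of $x^\theta$ to $\theta$ gives a point of $X$ that is feasible for block $m+1$, with the same cost for that block. Using $x^\theta$ for the other blocks yields
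$$\beta(X)\le m/16+4<z-S/12 .$$
So an admissible leaf contains $x^\theta$ only for $\theta$ in an interval of length $2^{2-m}$. Covering $\Theta$ takes at least $2^{m-3}$ leaves. □

## 6 Conclusions and future work

For time-invariant Lipschitz dynamics on an invariant box, topological entropy determines how well BB with time blocks as scenarios can scale. At small positive tolerances, the zero-multiplier bound of [3] already supports the best possible worst-case exponent. Polynomial multipliers of fixed degree, bounded merging of blocks, and branching on arbitrary sets leave that exponent unchanged. For the zero-multiplier bound, overfitting produces exponential trees even on random data.

Three questions remain open:

- Does the strong branching rule implemented in [3] attain the entropy rate? Our rule does, but its constant is not explicit.
- Does Theorem 2 extend to optimal multipliers?
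- Which zero-entropy models admit trees of polynomial size?
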